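# Hypothesis Testing with Restricted Conditional Queries: Which Interfaces Make Interaction Valuable?

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluation interface usually allows conditioning on only some events. When every event on $N$ outcomes is available, Xu (2026) showed that fixing all queries in advance costs a factor $\Theta_\varepsilon(N^2)$ in the worst case. We determine this adaptivity gap for every family of available events. Call an event *essential* if it is inclusion-minimal among the available events containing some pair of outcomes, and let $K$ be the number of essential events. We prove that the gap lies between $K$ and $C_\varepsilon K$, where $C_\varepsilon$ depends only on the error level. For long evaluations we also find the sharp simulation constant: $(1+o(1))KT$ queries fixed in advance reproduce any $T$-query adaptive transcript, and no smaller coefficient works. The gap is linear in $N$ for binary prefixes, of order $N^{\log_2 3}$ for Boolean subcubes, and at most quadratic for intersection-closed families. Its maximum over all families is $\Theta_\varepsilon(2^N/\sqrt N)$.

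## 1 Introduction

An evaluator who writes a test suite in advance must prepare for every test that an interactive evaluator might turn out to need. The size of this burden depends on which tests the system accepts. One interface may permit arbitrary masks on the output. Another may only fix a prefix, fix some attributes, or require that many outputs remain allowed. Such restrictions weaken both evaluators. How do they change the value of interaction?

We study this question in the model of Xu (2026). The system is an unknown full-support distribution $P$ on $N$ outcomes, and querying an event $A$ returns a draw from $P(\cdot\mid A)$. The task is to decide which of two arbitrary classes contains $P$. With all events available, Xu proves that the worst-case ratio of non-adaptive to adaptive query complexity is $\Theta_\varepsilon(N^2)$. The upper bound rebuilds each response from queries to two-element events. We give both testers the same arbitrary family $\mathcal A$ of events, which need not contain any two-element set.

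Conditional sampling was introduced by Chakraborty et al. (2013) and Canonne et al. (2015). Restricted versions include pairs and intervals (Canonne et al., 2015), subcubes (Bhattacharyya and Chakraborty, 2018), and prefixes (Adar et al., 2024). Non-adaptive bounds are known for particular tasks, such as equivalence testing (Kamath and Tzamos, 2019; Kamath, 2026). Kleinberg et al. (2026) study arbitrary query families for the task of learning $P$. They show that $\widetilde O(N^2)$ samples suffice at fixed accuracy when every pair of outcomes lies in a common event. We use this covering condition inside each available event.

The closest result is Xu's simulation theorem, which builds on coupling from the past (Propp and Wilson, 1996; Fotakis et al., 2022). For general families that method loses an unbounded factor, as Section 4 shows, so we construct a different sampler.

We prove three results in terms of the number $K$ of essential events.

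- **The adaptivity gap of every interface.** The gap is at least $K$ and at most $C_\varepsilon K$. The constant does not depend on $N$ or $\mathcal A$.

- **The sharp cost of simulating long evaluations.** For each fixed interface, the asymptotic cost is exactly $K$ non-adaptive queries per adaptive query. This also sharpens the unrestricted case, where Xu's budget has leading term $8\binom N2T$ and the optimal one is $\binom N2T$.

- **The largest possible gap.** The maximum of $K$ over all interfaces is $(1+o(1))\binom N{\lfloor N/2\rfloor}$. It is attained asymptotically by requiring each query to retain at least half of the outcomes.

A simple restriction, imposed equally on both testers, can therefore turn the quadratic advantage of interaction into an exponential one.

## 2 Problem Setup

**Interfaces and testers.** Let $|\mathcal X|=N$. An *interface* is a family $\mathcal A$ of nonempty subsets of $\mathcal X$, not all singletons. All unknown distributions have full support. A query $A\in\mathcal A$ returns an independent draw from $P_A=P(\cdot\mid A)$. An adaptive tester may choose each query using earlier responses. A non-adaptive tester chooses its whole query list first. Both may be randomized, and computation is free.

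**Gap and simulation.** Fix two nonempty classes $\mathcal P_0,\mathcal P_1$ and $\varepsilon\in(0,1/2)$. Let $T^\star_{\rm ad}$ and $T^\star_{\rm na}$ be the least budgets at which the adaptive and non-adaptive minimax errors are at most $\varepsilon$. Define
$$
\mathsf G_{\mathcal A}(\varepsilon)=\sup_{\mathcal P_0,\mathcal P_1:\ 1\le T^\star_{\rm ad}<\infty}\frac{T^\star_{\rm na}}{T^\star_{\rm ad}}.
$$
A non-adaptive procedure *$\rho$-simulates* an adaptive policy if, for every $P$, its output is within $\rho$ in total variation of the policy's transcript of queries and responses.

**Essential events.** An event $B\in\mathcal A$ is *essential* if it has distinct elements $u_B,v_B$ such that no proper subset of $B$ belonging to $\mathcal A$ contains both. Write $\mathcal B$ for the family of essential events and $K=K(\mathcal A)=|\mathcal B|$.

**Theorem 2.1 (Adaptivity gap of an interface).** *For each $\varepsilon\in(0,1/2)$ there is a constant $C_\varepsilon$ such that every interface on every finite outcome space satisfies*
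$$
K(\mathcal A)\le \mathsf G_{\mathcal A}(\varepsilon)\le C_\varepsilon K(\mathcal A).
$$

The upper bound is proved in Section 4 and the lower bound in Section 6.

**Notation.** We write $\mu f=\sum_x\mu(x)f(x)$. For nonnegative measures, put
$$
H^2(\mu,\nu)=\sum_x\bigl(\sqrt{\mu(x)}-\sqrt{\nu(x)}\bigr)^2.
$$
For probability measures, $H^2/2\le\operatorname{TV}\le H$, and the *affinity* $\sum_x\sqrt{\mu(x)\nu(x)}$ equals $1-H^2/2$.

## 3 Essential Events and Learnability

This section shows that samples from the essential events drive a rapidly mixing Markov chain on every available event.

**Tapes.** Give each $B\in\mathcal B$ an independent rate-one Poisson process on $[0,\ell]$. At each of its points, query $B$ and record the *mark* $(B,y)$, where $y$ is the response. We call the result a *tape of length $\ell$*. It uses a $\operatorname{Poi}(K\ell)$ number of queries, all chosen before any response is seen.

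**The chain on an event.** Fix $A\in\mathcal A$ with $|A|\ge2$. Write $p=P_A$ and $\mathcal B_A=\{B\in\mathcal B:B\subseteq A\}$. For distinct $x,y\in A$, any minimal member of $\mathcal A$ between $\{x,y\}$ and $A$ is essential. We can therefore fix events
$$
\beta(x,y)=\beta(y,x)\in\mathcal B_A\quad\text{containing }x\text{ and }y
$$
for all $x,y\in A$, including $x=y$. When $A$ is fixed, sums over $B$ range over $\mathcal B_A$.

Read a tape, and move from the current state $x\in A$ to $y$ at each mark $(B,y)$ with $x\in B\in\mathcal B_A$. This is the standard heat-bath block dynamics. Its rates, counting jumps from a state to itself, are
$$
q(x,y)=\sum_{B\ni x,y}\frac{p(y)}{p(B)}\ \ge\ \frac{p(y)}{p(\beta(x,y))}\ \ge\ p(y). \tag{1}
$$
The chain is reversible with respect to $p$. Its generator and Dirichlet form are
$$
\mathcal Lf(x)=\sum_{B\ni x}\bigl(p_Bf-f(x)\bigr),\qquad
\mathcal E(f)=\sum_B\sum_{y\in B}p(y)\bigl(f(y)-p_Bf\bigr)^2 .
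$$
We use the Hilbert seminorm $\|g\|_*=\sup\{\operatorname{Cov}_p(g,f):\mathcal E(f)\le1\}$, as in Kipnis and Varadhan (1986). The *occupation measure* of a path records the fraction of time it spends at each state.

**Lemma 3.1.**

(a) *From any start, the law at time $t$ is at least $(1-e^{-t})p$ pointwise.*

(b) *For $f:A\to[0,1]$, there is $h$ with $-\mathcal Lh=f-pf$ and $\max h-\min h\le1$.*

(c) *For all $f$ and $g$, $\operatorname{Var}_pf\le\mathcal E(f)$ and $\|g\|_*^2\le\operatorname{Var}_pg$.*

(d) *The occupation measure $\hat p$ of a stationary path of length $n$ satisfies $\mathbb E\hat p=p$ and $\operatorname{Var}(\hat pg)\le 2\|g\|_*^2/n$.*

*Proof.* By (1), the chain is the superposition of rate-one resampling from $p$ and another $p$-reversible chain. Given that a resampling has occurred, the state has law $p$. This proves (a).

By (a), the range of $e^{t\mathcal L}f$ has length at most $e^{-t}$. Thus $h=\int_0^\infty(e^{t\mathcal L}f-pf)\,dt$ proves (b).

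For (c), apply (1) to $\mathcal E(f)=\frac12\sum_{x,y} p(x)q(x,y)(f(x)-f(y))^2$, and then use Cauchy–Schwarz.

For (d), take $pg=0$. Reversibility gives $\langle g,e^{t\mathcal L}g\rangle_p\ge0$, so
$$
\operatorname{Var}(\hat pg)=\frac2{n^2}\int_0^n(n-t)\langle g,e^{t\mathcal L}g\rangle_p\,dt
\le\frac2n\langle g,(-\mathcal L)^{-1}g\rangle_p=\frac2n\|g\|_*^2.\qquad\square
$$

Xu's learnability criterion now extends to every interface, with essential events in place of pairs.

**Proposition 3.2.** *Let $\Delta=\inf_{P\in\mathcal P_0,Q\in\mathcal P_1}\max_{B\in\mathcal B}\operatorname{TV}(P_B,Q_B)$. If $\Delta>0$, the non-adaptive minimax error tends to zero as the budget grows. If $\Delta=0$, the adaptive minimax error is $1/2$ at every budget.*

*Proof.* If $\Delta>0$, estimate every $P_B$ within $\Delta/3$ in total variation and choose the nearer class.

For the converse, take $f$ and $h$ as in Lemma 3.1(b). Then
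$$
Q_Af-P_Af=-Q_A\mathcal Lh=\sum_BQ_A(B)(Q_Bh-P_Bh)\le\sum_B\operatorname{TV}(P_B,Q_B).
$$
Coupling round by round, the $T$-query transcripts under $P$ and $Q$ are within $TK\max_B\operatorname{TV}(P_B,Q_B)$ of each other. When $\Delta=0$, this can be made arbitrarily small. $\square$

## 4 Non-Adaptive Simulation for Every Interface

**Theorem 4.1 (Uniform simulation).** *There is an absolute constant $C$ such that, for every interface, every $T\ge1$ and every $\rho\in(0,1)$, each $T$-query adaptive policy can be $\rho$-simulated with at most $CKT/\rho^3$ queries to essential events.*

All implicit constants in this section are absolute.

**Why the direct methods lose a factor.** Running the chain for time $\log(T/\rho)$ per response gives a valid simulation. It does not bound the gap, which is a supremum over all $T$.

Coupling from the past waits until all starting states merge, and this can take an unbounded amount of tape. Take $m$ clusters, each containing $M$ outcomes of each of three colors, and let $P$ be uniform. Allow $\mathcal X$, all pairs within a cluster, and the three events that omit one color. All of these except $\mathcal X$ are essential. Start one trajectory in each cluster and let $M\to\infty$. The colors are then independently refreshed between marks of the three large events. Each trajectory avoids the first $j$ such marks with probability $3^{-j}$, so merging takes time $\Omega(\log m)$.

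Our simulator first collects a pilot tape of length proportional to $T$ and reuses it in every round. Each response then needs only a constant amount of fresh tape.

**Lemma 4.2 (One response).** *Let $n\ge2$ be an integer. For each $A\in\mathcal A$, a pilot tape $\omega$ of length $6n$ determines a procedure that reads a fresh tape up to a stopping time and returns a point of $A$. Given $\omega$, let $Q_A^\omega$ be its output law and $c_A^\omega$ its expected reading time. For every $P$,*
$$
\mathbb E_\omega H^2(P_A,Q_A^\omega)=O(1/n),\qquad \mathbb E_\omega\min\{c_A^\omega,n\}=O(1).
$$

**Construction.** Singletons need no samples, so assume $|A|\ge2$. Split the pilot into three pieces of length $2n$. On each piece, run the chain on $A$ from a fixed state and discard the first half of the path. Number the remaining paths $0,1,2$. Let $\hat p_1,\hat p_2$ be the occupation measures of paths 1 and 2.

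Let $\mathcal H$ consist of the events in $\mathcal B_A$ that contain the state of path 0 at one or more of the times $1,\dots,n$. Define
$$
D_{xB}=\{y:\beta(x,y)=B\},\qquad S_x=\bigcup_{B\in\mathcal H}D_{xB},\qquad U=\{x:\hat p_1(S_x)<1/8\}.
$$
For $x\notin U$ and $B\in\mathcal H$, put $\alpha_{xB}=\hat p_1(D_{xB})/\hat p_1(S_x)$. Set all other $\alpha_{xB}$ to zero. The procedure has two branches.

1. Read the fresh tape and accept each mark $(B,x)$ with $B\in\mathcal B_A$ with probability $\alpha_{xB}\hat p_2(B)$. Run an independent exponential alarm of rate $\hat p_2(U)$. If a mark is accepted before the alarm, return its outcome $x$.
2. If the alarm comes first, draw a state from $\hat p_2(\cdot\mid U)$. Run the chain from that state on the remaining tape until it has spent one unit of time in $U$. Return the current state.

If the alarm rate and all acceptance probabilities vanish, return a fixed point immediately.

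An outcome $x\notin U$ is accepted at rate
$$
\nu(x)=p(x)R_x,\qquad R_x=\sum_B\alpha_{xB}\frac{\hat p_2(B)}{p(B)}.
$$
On $U$, define $\nu=\hat p_2(U)\mu_1$, where $\mu_1$ is the output law of the second branch. Put $Z=\nu(A)$. The overall output law is $\nu/Z$ whenever $Z>0$. Terms involving $U$ are omitted below when $U$ is empty.

By Lemma 3.1(a), the three paths can be coupled to independent stationary paths with failure probability at most $3e^{-n}$. The two quantities in Lemma 4.2 are bounded by $2$ and $n$, so we may assume stationarity. A union bound and Lemma 3.1(a) then give, respectively,
$$
\Pr(B\in\mathcal H)\le np(B),\qquad \Pr(B\notin\mathcal H)\le e^{-np(B)/2}. \tag{2}
$$

**Step 1: the acceptance rates are accurate outside $U$.** An individual ratio $\hat p_2(B)/p(B)$ may be very noisy. We show that the particular average $R_x$ has variance $O(1/n)$. Fix $x$ and set
$$
g=\sum_{B\in\mathcal H}\hat p_1(D_{xB})\frac{\mathbf 1_B}{p(B)},\qquad
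\bar g=\mathbb E[g\mid\mathcal H]=\sum_{B\in\mathcal H}p(D_{xB})\frac{\mathbf 1_B}{p(B)}.
$$
If $pf=0$ and $\mathcal E(f)\le1$, then
$$
\operatorname{Cov}_p(\bar g,f)=\sum_{y\in S_x}p(y)\,p_{\beta(x,y)}f
\le\sum_yp(y)|f(y)|+\sum_yp(y)\bigl|f(y)-p_{\beta(x,y)}f\bigr|\le2.
$$
The last step applies Cauchy–Schwarz to each sum. For the first, use Lemma 3.1(c). For the second, note that $\sum_yp(y)(f(y)-p_{\beta(x,y)}f)^2$ is a subsum of $\mathcal E(f)$. Hence $\|\bar g\|_*\le2$.

Next, $g(z)=\hat p_1k_z$, where $k_z(y)=\mathbf 1\{y\in S_x,\ z\in\beta(x,y)\}/p(\beta(x,y))$. Lemma 3.1(c) and (d) give
$$
\mathbb E\bigl[\|g-\bar g\|_*^2\mid\mathcal H\bigr]
\le\frac2n\sum_{z,y}p(z)p(y)k_z(y)^2
=\frac2n\sum_{y\in S_x}\frac{p(y)}{p(\beta(x,y))}.
$$
By (2), the right side has mean at most $2$. Since $g-\bar g$ is conditionally centered, $\mathbb E\|g\|_*^2\le 4+2=6$.

Now condition on paths 0 and 1, with $x\notin U$. We have $pg=\hat p_1(S_x)\ge1/8$ and $R_x=\hat p_2g/pg$. Thus $R_x$ has conditional mean one and conditional variance at most $128\|g\|_*^2/n$. Using $(\sqrt R-1)^2\le(R-1)^2$, we obtain
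$$
\mathbb E\sum_{x\notin U}\bigl(\sqrt{\nu(x)}-\sqrt{p(x)}\bigr)^2
\le\sum_xp(x)\,\mathbb E\bigl[(R_x-1)^2\mathbf 1\{x\notin U\}\bigr]\le\frac{768}n. \tag{3}
$$

**Step 2: the chain mixes quickly on $U$.** Put
$$
\theta=\frac{2\log n}{n},\qquad F_x=\{y:p(\beta(x,y))<\theta\},\qquad W=\{x:p(F_x)<2/3\}.
$$
These sets do not depend on the pilot. We first show that $U$ contains little of $W$.

Fix $x\in W$. By (2), each $y\notin F_x$ is missing from $S_x$ with probability at most $1/n$. Since $p(A\setminus F_x)>1/3$, Markov's inequality gives $\Pr(p(S_x)<1/4)\le12/n$. Given any $\mathcal H$ with $p(S_x)\ge1/4$, Chebyshev's inequality and Lemma 3.1 give $\Pr(x\in U\mid\mathcal H)\le32/n$. Therefore
$$
\mathbb E\,p(U\cap W)\le44/n. \tag{4}
$$

Condition on the pilot. Deleting the time spent outside $U$ gives a Markov chain on $U$ with stationary law $p_U$. Its jump measure from $x$ is $\sum_yq(x,y)m_y$, where $m_y$ is the law of the first state in $U$ of the original chain started at $y$. Let $\mu_t$ be its law at time $t$, started from $\hat p_2(\cdot\mid U)$. This agrees with the earlier definition of $\mu_1$.

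For $x,x'\in U\setminus W$, inequality (1) shows that both jump measures dominate
$$
\frac1\theta\sum_{y\in F_x\cap F_{x'}}p(y)m_y,
$$
which has mass at least $1/(3\theta)$. We can therefore couple two copies so that they meet at rate at least $1/(3\theta)$ whenever both are outside $W$, and stay together afterwards.

Start the copies from $\mu_0$ and $p_U$. The probability that both are outside $W$ for at least half of $[0,1]$ and yet fail to meet is at most $e^{-1/(6\theta)}$. Markov's inequality for the time spent in $W$ then gives
$$
\operatorname{TV}(\mu_1,p_U)\le e^{-1/(6\theta)}+2\int_0^1\mu_t(W)\,dt+2p_U(W).
$$
Multiply by $\hat p_2(U)$ and average over path 2. By linearity and stationarity, the mean of $\hat p_2(U)\mu_t$ is the restriction of $p$ to $U$. Averaging over the other two paths and using (4),
$$
\mathbb E\bigl[\hat p_2(U)\operatorname{TV}(\mu_1,p_U)\bigr]\le e^{-n/(12\log n)}+\frac{176}n=O(1/n). \tag{5}
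$$

**Step 3: accuracy and cost of one response.** Compare $\nu$ and $p$ on $U$ through the intermediate measure $\hat p_2(U)p_U$. This gives
$$
\sum_{x\in U}\bigl(\sqrt{\nu(x)}-\sqrt{p(x)}\bigr)^2
\le4\hat p_2(U)\operatorname{TV}(\mu_1,p_U)+\frac{2(\hat p_2(U)-p(U))^2}{p(U)}.
$$
The last term has mean at most $4/n$ by Lemma 3.1. Together with (3) and (5), this proves $\mathbb EH^2(p,\nu)=O(1/n)$.

The Euclidean triangle inequality gives $|1-\sqrt Z|\le H(p,\nu)$ and hence $H(p,Q_A^\omega)\le2H(p,\nu)$. The latter also holds when $Z=0$. This proves the first claim of Lemma 4.2 and shows that $\Pr(Z<1/4)=O(1/n)$.

When $Z>0$, the first acceptance or alarm takes mean time $1/Z$. Let $\sigma$ be the duration of the second branch. It has finite mean because the chain is finite and irreducible. Take $h$ from Lemma 3.1(b) with $f=\mathbf 1_U$. Given the pilot, Dynkin's formula for the chain $(X_t)$ yields
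$$
p(U)\,\mathbb E\sigma-1=\mathbb E[h(X_\sigma)-h(X_0)]\le1.
$$
The second branch is used with probability $\hat p_2(U)/Z$, so
$$
c_A^\omega\le\frac1Z\left(1+\frac{2\hat p_2(U)}{p(U)}\right).
$$
Thus $\mathbb E\min\{c_A^\omega,n\}\le12+n\Pr(Z<1/4)=O(1)$. This proves Lemma 4.2.

**Step 4: one pilot serves the whole transcript.** Take $n=\lceil2T/\rho^3\rceil$. Answer the successive queries $A_t$ using the same pilot and successive portions of an infinite fresh tape. Given $\omega$, the strong Markov property shows that each response has conditional law $Q_{A_t}^\omega$.

Write $d_A=H^2(P_A,Q_A^\omega)$. Call round $t$ *over budget* if
$$
\sum_{s\le t}d_{A_s}>\rho^2\qquad\text{or}\qquad\sum_{s\le t}c_{A_s}^\omega>T/\rho.
$$
Since $n>T/\rho$, truncating each cost at $n$ does not change this condition. The *true* transcript is independent of $\omega$. Lemma 4.2 and Markov's inequality therefore show that it has an over-budget round with probability $O(\rho)$, averaged over $\omega$.

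For fixed $\omega$, consider a hybrid process. It uses the simulator before the first over-budget round and the true oracle from that round onward. Suppose that no round has yet been over budget and that an amount $a$ of the allowance $\rho^2$ remains. We claim that the affinity between the hybrid and true continuations is at least $1-a/2$. If the next round is over budget, the continuations have the same law. Otherwise that round uses some $d\le a$, and the claim follows by backward induction from
$$
(1-d/2)\bigl(1-(a-d)/2\bigr)\ge1-a/2.
$$

The hybrid and true transcripts are thus within $\rho$ in total variation. In particular, the hybrid has an over-budget round with probability $O(\rho)$. Outside that event it agrees with the simulation.

The hybrid reads an expected length of at most $T/\rho$ of fresh tape. It reads more than $T/\rho^2$ with probability at most $\rho$. A total tape length of $\ell=6n+T/\rho^2$ therefore gives simulation error $O(\rho)$, if we output an arbitrary transcript when the tape runs out.

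Finally, abandon the simulation before querying if the tape would require more than $2K\ell$ queries. By Chebyshev's inequality, this has probability at most $1/(K\ell)\le\rho$. Rescaling $\rho$ proves Theorem 4.1. $\square$

**Upper bound in Theorem 2.1.** Choose a tester with $T^\star_{\rm ad}$ queries and error below $(\varepsilon+1/2)/2$. A majority vote over $O_\varepsilon(1)$ runs has error at most $\varepsilon/2$. Simulating it with $\rho=\varepsilon/2$ gives $T^\star_{\rm na}\le C_\varepsilon KT^\star_{\rm ad}$. $\square$

## 5 The Sharp Cost of Long Evaluations

**Theorem 5.1 (Sharp simulation rate).** *Fix $\mathcal A$ and $\gamma,\rho>0$. For all sufficiently large $T$, every $T$-query adaptive policy can be $\rho$-simulated with at most $(1+\gamma)KT$ queries.*

We generate responses in batches. For frequent outcomes we use a classical device from the comparison of experiments (Le Cam, 1986): estimate the parameter and add the missing Gaussian noise. Rare outcomes are treated separately, because the guarantee must be uniform in $P$. Constants in this section may depend on $\mathcal A$.

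**Lemma 5.2.** *Fix $A\in\mathcal A$ and $\kappa\in(0,1)$. From a tape of length $n+2n^{5/6}$, one can generate counts $(Y_x)_{x\in A}$ whose law is within $o(1)$ in total variation of $\bigotimes_x\operatorname{Poi}(\kappa nP_A(x))$, uniformly in $P$ as $n\to\infty$.*

**Step 1: separate rare and frequent outcomes.** We may assume $|A|\ge2$. Write $p=P_A$. Run the chain for time $2n^{5/6}$ and let $\hat p$ be the occupation measure of the second half. By Lemma 3.1 and Chebyshev's inequality, with probability $1-o(1)$ uniformly in $p$,
$$
|\hat p(x)-p(x)|\le n^{-2/5}\sqrt{p(x)}\qquad\text{for all }x\in A. \tag{6}
$$
It suffices to prove conditional convergence along an arbitrary sequence of pairs $(p,\hat p)$ satisfying (6). We may pass to subsequences in doing so.

Let $S=\{x:\hat p(x)\ge n^{-2/3}\}$, which we may assume is constant along the sequence. For large $n$, (6) gives $p(x)\le2n^{-2/3}$ outside $S$. On $S$, it gives $p(x)\ge n^{-2/3}/2$ and $\hat p(x)/p(x)\to1$.

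For $x\in B\in\mathcal B_A$, let $M_{Bx}$ count the marks $(B,x)$ on the remaining tape. These are independent Poisson variables with means $\lambda_{Bx}=np(x)/p(B)$.

**Step 2: thin the rare outcomes.** Let $x^*$ maximize $\hat p$. For $x\notin S$, put $B=\beta(x,x^*)$. Keep each of the $M_{Bx}$ marks with probability $\kappa\hat p(B)$, and let $Y_x$ be the number kept.

Since $\hat p(B)\ge1/N$, the variable $Y_x$ is Poisson with mean $\kappa np(x)(1+O(n^{-2/5}))$. We have $H^2(\operatorname{Poi}(\lambda),\operatorname{Poi}(\lambda'))\le(\sqrt\lambda-\sqrt{\lambda'})^2$. The squared Hellinger error is therefore $O(n^{1/3-4/5})=o(1)$.

**Step 3: estimate the frequent outcomes.** Write $r=p(\cdot\mid S)$, $\hat r=\hat p(\cdot\mid S)$ and $l_{Bx}=\log\max\{M_{Bx},1\}$. Define a probability vector on $S$ by
$$
\tilde r(x)\ \propto\ \exp\Bigl(\sum_{y\in S}\hat r(y)\bigl(l_{\beta(x,y),x}-l_{\beta(x,y),y}\bigr)\Bigr).
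$$
Put $\xi_{Bx}=l_{Bx}-\log\lambda_{Bx}$ for $x\in B\cap S$, and $\xi_{Bx}=0$ for $x\in S\setminus B$. The unknown normalizers $p(B)$ cancel in each difference, so
$$
\tilde r(x)\propto r(x)e^{\zeta_x},\qquad
\zeta_x=\sum_{y\in S}\hat r(y)\bigl(\xi_{\beta(x,y),x}-\xi_{\beta(x,y),y}\bigr).
$$

Let $\Lambda=\operatorname{diag}(\hat r)$. Let $\Delta_B$ be the Laplacian of the graph on $S$ whose edges are the pairs with $\beta(x,y)=B$, weighted by $\hat r(x)\hat r(y)$. Put $J_B=\Lambda^{-1/2}\Delta_B\Lambda^{-1/2}$. Then
$$
\sqrt n\,\Lambda^{1/2}\zeta=\sum_BJ_B\sqrt n\,\Lambda^{1/2}\xi_B. \tag{7}
$$
Each pair is assigned to exactly one event, so $\sum_Bv^\top\Delta_Bv=\operatorname{Var}_{\hat r}v\le v^\top\Lambda v$ for every vector $v$. The matrices $J_B$ are thus positive semidefinite with sum at most $I$. It follows that the known matrix
$$
\Sigma=\sum_B\hat p(B)J_B^2\qquad\text{satisfies}\qquad\Sigma\preceq\sum_BJ_B\preceq I. \tag{8}
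$$

Pass to a subsequence on which every $J_B$ and $p(B)$ converges, and write $\Sigma\to\Sigma_\infty$. For $x\in B\cap S$ we have $\lambda_{Bx}\to\infty$, so the variables $\sqrt{\lambda_{Bx}}\,\xi_{Bx}$ converge to independent standard normals. Also $n\hat r(x)/\lambda_{Bx}=(1+o(1))p(B)$. Hence (7) converges in law to $\mathcal N(0,\Sigma_\infty)$.

In particular, $\zeta_x=O_{\Pr}((np(x))^{-1/2})=o_{\Pr}(1)$. Symmetry of $\beta$ gives $\sum_x\hat r(x)\zeta_x=0$, and therefore
$$
\sum_xr(x)e^{\zeta_x}=1+\sum_x(r(x)-\hat r(x))\zeta_x+O_{\Pr}(1/n)=1+o_{\Pr}(n^{-1/2}).
$$
Since $p(S)=1-O(n^{-2/3})$, we conclude that
$$
\left(\frac{\kappa n\tilde r(x)-\kappa np(x)}{\sqrt{\kappa np(x)}}\right)_{x\in S}
\ \Longrightarrow\ \mathcal N(0,\kappa\Sigma_\infty). \tag{9}
$$

**Step 4: add the missing noise.** By (8), $I-\kappa\Sigma\succeq(1-\kappa)I$. Draw an independent $\Gamma\sim\mathcal N(0,I-\kappa\Sigma)$. For $x\in S$, let $Y_x$ be the nonnegative integer nearest to
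$$
\kappa n\tilde r(x)+\sqrt{\kappa n\hat r(x)}\,\Gamma_x.
$$
Standardize this vector as in (9), before rounding. It is the sum of the vector in (9) and an independent Gaussian whose covariance tends to the positive definite matrix $I-\kappa\Sigma_\infty$. Its density therefore converges pointwise to that of $\mathcal N(0,I)$. Scheffé's lemma gives convergence in total variation.

By the local limit theorem, a rounded $\mathcal N(\lambda,\lambda)$ variable is within $o(1)$ of $\operatorname{Poi}(\lambda)$ in total variation as $\lambda\to\infty$. The rare and frequent outputs use disjoint sets of counts, so they are conditionally independent. This proves Lemma 5.2. $\square$

**Proof of Theorem 5.1.** List $Y_x$ copies of each $x$ in uniformly random order. Up to total variation error $o(1)$, the list has at least $\lceil\kappa^2n\rceil$ entries, and its first $\lceil\kappa^2n\rceil$ entries are independent draws from $P_A$.

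Take $n=\lceil(1-\kappa)T\rceil$. Whenever the policy requests an event for which no unused draw remains, generate such a batch from the next portion of tape. At most $T/(\kappa^2n)+|\mathcal A|$ batches are needed. This number is bounded as $T\to\infty$, so the total error is $o(1)$. The required tape length is at most
$$
(1+o(1))\bigl(\kappa^{-2}+(1-\kappa)|\mathcal A|\bigr)T.
$$
Choose $\kappa$ close enough to one that this is eventually below $(1+\gamma/2)T$. The tape then requires more than $(1+\gamma)KT$ queries with probability $o(1)$, and in that case we abandon it before querying. $\square$

## 6 A Matching Lower Bound

We follow Xu's idea of hiding the label in a light pair of outcomes. Two changes make it work for every interface. Three scales of weights make the pair visible through exactly one available event. A small bias makes the cost of finding that event negligible.

**Construction of the hard family.** Fix $\delta\in(0,1/16]$ and put $t_b=3/4+(-1)^b\delta$. For $B\in\mathcal B$ and $b\in\{0,1\}$, let $P^{B,b}$ be proportional to the following weights.

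| Outcome | Weight |
|---|---|
| each point outside $B$ | $1$ |
| $u_B$ | $\eta t_b$ |
| $v_B$ | $\eta(1-t_b)$ |
| each other point of $B$ | $\eta^2$ |

Let $\mathcal P_b=\{P^{B,b}:B\in\mathcal B\}$. With $\Phi$ the standard normal distribution function, define
$$
\psi(s)=\Phi\bigl(-\sqrt{16s/3}\bigr),\qquad s\ge0.
$$
Its derivative is negative and increasing, so $\psi$ is strictly decreasing and convex.

**Theorem 6.1.** *Fix $\mathcal A$. There is a choice of $\eta=\eta(\delta)>0$ such that the following hold for every fixed $s>0$ as $\delta\to0$.*

(a) *An adaptive tester with $(s+o(1))/\delta^2$ queries has error at most $\psi(s)+o(1)$.*

(b) *Every non-adaptive tester with at most $Ks/\delta^2$ queries has worst-case error at least $\psi(s)-o(1)$.*

**Step 1: only $B$ reveals the label.** Consider the limit of $P^{B,b}(\cdot\mid A)$ as $\eta\to0$, for $A\in\mathcal A$.

- If $A\not\subseteq B$, the limit is uniform on $A\setminus B$.
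- If $A\subsetneq B$, then $A$ contains at most one of $u_B,v_B$. The limit is a point mass or is uniform on $A$.
- If $A=B$, the limit gives probability $t_b$ to $u_B$ and $1-t_b$ to $v_B$.

In the first two cases, the limit is uniform on a set that does not depend on $b$. Choose $\eta$ so that all these finitely many laws are within $\delta^3$ of their limits in total variation. Replacing the responses by their limiting laws changes any $O(\delta^{-2})$-query transcript by $O(\delta)$. We make this replacement.

**Step 2: an adaptive tester finds $B$ cheaply.** Query each $B'\in\mathcal B$ exactly $\lceil1/\delta\rceil$ times. The probability of the response $u_{B'}$ lies in $[11/16,13/16]$ if $B'=B$. Otherwise it is at most $1/2$ or equals $1$. The empirical frequencies therefore identify $B$ with probability $1-o(1)$, using $o(\delta^{-2})$ queries.

Query the identified event $\lfloor s/\delta^2\rfloor$ more times and compare the frequency of $u_B$ with $3/4$. By the central limit theorem, the error under either label tends to $\psi(s)$. This proves (a).

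**Step 3: a non-adaptive tester must divide its budget.** Let $e_\delta(k)$ be the optimal average error for distinguishing $\operatorname{Ber}(t_0)$ from $\operatorname{Ber}(t_1)$ with $k$ samples. The likelihood ratio test thresholds the frequency at $3/4+O(\delta^2)$. The central limit theorem thus gives $e_\delta(\lfloor z/\delta^2\rfloor)\to\psi(z)$ for each $z\ge0$. These functions are nonnegative and nonincreasing, and $\psi$ is continuous and vanishes at infinity. The convergence is therefore uniform:
$$
\sup_{k\ge0}|e_\delta(k)-\psi(\delta^2k)|\to0.
$$

The law of a non-adaptive query list does not depend on the unknown distribution. Hence there is $B\in\mathcal B$ whose number $N_B$ of queries has mean at most $s/\delta^2$. Under $P^{B,0}$ and $P^{B,1}$, all other responses are independent of the label. By Jensen's inequality, the average error on these two distributions is at least
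$$
\mathbb Ee_\delta(N_B)\ge\psi(\delta^2\mathbb EN_B)-o(1)\ge\psi(s)-o(1).
$$
This proves (b). $\square$

**Lower bound in Theorem 2.1.** Let $\psi(s_\varepsilon)=\varepsilon$. Theorem 6.1 gives
$$
\limsup_{\delta\to0}\delta^2T^\star_{\rm ad}\le s_\varepsilon,\qquad
\liminf_{\delta\to0}\delta^2T^\star_{\rm na}\ge Ks_\varepsilon.
$$
Thus $\mathsf G_{\mathcal A}(\varepsilon)\ge K$. $\square$

**Optimality of Theorem 5.1.** Let $0<c<K$, and choose $s'\in(c/K,1)$ and $0<\rho<\psi(s')-\psi(1)$. Take the tester in (a) with $s=1$, which makes $T=(1+o(1))/\delta^2$ queries. A $\rho$-simulation with $cT$ queries would have error at most $\psi(1)+\rho+o(1)$. For small $\delta$, this contradicts (b) with $s=s'$.

## 7 From Linear to Exponential Gaps

Theorem 2.1 reduces the adaptivity gap to a counting problem. If $\mathcal A$ is closed under nonempty intersections, each pair lies in at most one minimal event. Then $K\le\binom N2$, which explains the quadratic bound for unrestricted queries.

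The first four rows of the table follow by listing the smallest event containing each pair. In the last row, the essential events are exactly the $k$-element sets.

| Interface | $K$ |
|---|---|
| all events, or all intervals of $[N]$ | $\binom N2$ |
| prefix cylinders of $[a]^d$, $a\ge2$ | $(N-1)/(a-1)$ |
| subcubes of $\{0,1\}^d$ | $3^d-2^d=N^{\log_23}-N$ |
| product sets in $[a]^d$, $a\ge2$ | $\binom{a+1}2^d-a^d$ |
| events with at least $k$ outcomes, $2\le k\le N$ | $\binom Nk$ |

With $k=\lceil N/2\rceil$, the last row is asymptotically the worst case.

**Theorem 7.1.** *Over all interfaces on $N$ outcomes, $\max K=(1+o(1))\binom N{\lfloor N/2\rfloor}$. Consequently,*
$$
\max_{\mathcal A}\mathsf G_{\mathcal A}(\varepsilon)=\Theta_\varepsilon\bigl(2^N/\sqrt N\bigr).
$$

*Proof.* The table gives the lower bound. Essential events need not form an antichain, but the argument of Lubell (1966) can be adapted.

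By Hoeffding's inequality, only $o(2^N/\sqrt N)$ sets have size farther than $N^{2/3}$ from $N/2$. Discard them, and put $k=\lceil N/2-N^{2/3}\rceil$. Order $\mathcal X$ uniformly at random. For each remaining essential $B$, let $E_B$ be the event that $B$ is an initial segment and that $u_B,v_B$ are among the first $k$ points.

These events are disjoint. Two distinct initial segments are nested, say $B'\subsetneq B$. Since $|B'|\ge k$, the event $E_B$ would put both $u_B$ and $v_B$ in $B'$, contrary to their choice. Finally, uniformly in $B$,
$$
\Pr(E_B)=\binom N{|B|}^{-1}\frac{k(k-1)}{|B|(|B|-1)}\ge(1-o(1))\binom N{\lfloor N/2\rfloor}^{-1}.
$$
Summing over $B$ proves the upper bound. $\square$

## 8 Scope and Limitations

The results assume exact conditional access to a fixed distribution and concern the worst pair of hypothesis classes. A particular task may have a much smaller gap. Our hard instances work for every interface, but their adaptive query complexity grows as $\delta\to0$. Xu's instances for the unrestricted interface have constant adaptive complexity.

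Theorem 4.1 is uniform over interfaces, but we have not optimized its dependence on $\rho$, which is weaker than Xu's logarithmic dependence for pair queries. Theorem 5.1 has the optimal constant, but the horizon at which it applies may depend on the interface. We do not know whether the sharp rate holds uniformly over all interfaces.
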